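# Conditional lower bounds of Bézout size for computing the unique CP decomposition of unbalanced tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method of Kuo and Lee decomposes an unbalanced $I\times J\times K$ tensor by following $M=\binom{I+J-2}{I-1}$ paths. Under the randomized strong exponential time hypothesis, we prove that no algorithm has worst-case cost $M^{1-\varepsilon}$ when $I\ge4$ is fixed, or when $J/I$ grows faster than every power of $\log I$. This holds even if the decomposition is promised to be rational, unique and nonsingular, with an invertible third factor. Under the randomized exponential time hypothesis, a bound $M^{\Omega(1)}$ holds for growing $I\le J$, including $I=J$. Conversely, a randomized homotopy recovers every decomposition satisfying the promise in $M$ times a polynomial number of bit operations.

## 1. Introduction

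The Candecomp/Parafac (CP) decomposition expresses a tensor as a shortest sum of rank-one tensors. For a tensor of format $I_1\times\cdots\times I_d\times K$, with $d\ge2$ and all $I_m\ge 2$, it reads
$$\mathcal A=\sum_{r=1}^R \mathbf u_r^{(1)}\otimes\cdots\otimes\mathbf u_r^{(d)}\otimes\mathbf z_r. \tag{1.1}$$
We consider the *unbalanced* case $R\le K$. Bocci, Chiantini and Ottaviani [1] showed that a generic decomposition of this kind is unique when $R$ is below
$$R^*=\prod_{m=1}^d I_m-\sum_{m=1}^d(I_m-1).$$

Kuo and Lee [12] gave an algorithm for the whole range $R\le R^*$. It finds the rank-one elements in the span of the slices of $\mathcal A$ by solving a multilinear system. The number of homotopy paths is the multihomogeneous Bézout number
$$M=\frac{\big(\sum_m (I_m-1)\big)!}{\prod_m (I_m-1)!}.$$
For $I\times J\times K$ tensors, $M$ has order $J^{I-1}$ when $I$ is fixed, and is $4^{J-o(J)}$ when $I=J$. Only $R<IJ$ of the endpoints are used. It is natural to ask whether the work spent on the others can be avoided.

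Under further assumptions it can. Linear algebra decomposes generic tensors of smaller rank in polynomial time [5, 9, 4]; see also the normal form method of [19]. Sivan [15] obtained polynomial time, in an algebraic model, under the Lovitz–Petrov uniqueness condition.

In the other direction, tensor rank is NP-hard [6], and exponential lower bounds follow from the exponential time hypothesis [17]. These results do not assume uniqueness and do not determine the dependence on the format. Koiran [11] notes that the complexity of tensor rank with a constant number of slices seems to be unknown. For the multilinear systems above, Safey El Din and Schost [14] compute all nonsingular solutions in time essentially quadratic in $M$.

In this paper we study tensors whose decomposition is rational, unique and nonsingular, and whose last factor has full column rank (Definition 2.2). SETH and ETH denote the randomized strong and ordinary exponential time hypotheses. Up to factors polynomial in the bit length of the entries, and for regularly growing $I=I(J)$, we prove the following.

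1. Under SETH, time $M^{1-\varepsilon}$ is impossible for third-order tensors with $I\ge4$ and $\log(J/I)/\log\log I\to\infty$ (Theorem 3.5). In particular, time $J^{I-1-\varepsilon}$ is impossible for each fixed $I\ge4$.
2. Under ETH, there is $c_0>0$ such that time $M^{c_0}$ is impossible whenever $I\le J$ and $I\to\infty$ (Theorem 3.6).
3. Under SETH, time $M^{1-\varepsilon}$ is impossible in every order, when $I_1,\dots,I_{d-1}$ are fixed and $\sum_{m<d}(I_m-1)\ge3$ (Theorem 4.1).
4. In every format, $M$ times a polynomial in the input size suffices (Theorem 5.4).

The lower bounds are the main contribution, and the fourth result shows that they are sharp. For example, if $I=\lfloor J^\alpha\rfloor$ with $0<\alpha<1$, then under SETH the worst-case complexity is $M^{1\pm o(1)}$. We make no hardness claim for random tensors.

The main difficulty is the promise. A space of matrices encoding a Boolean formula must be spanned by its rank-one elements and must have exactly as many of them as its dimension. To preserve the exponent, we must arrange this without increasing $I$, and with little increase in $J$.

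Section 2 collects definitions and the Boolean part of the reduction. Third-order tensors are treated in Section 3 and higher orders in Section 4. Section 5 analyzes the homotopy.

## 2. Notations and preliminaries

Logarithms have base 2. Linear spaces are complex, and rank-one elements are counted up to a nonzero scalar. Randomized algorithms must succeed with probability at least $2/3$.

The tangent space at $\mathbf u_1\otimes\cdots\otimes\mathbf u_d$ is spanned by the tensors obtained by changing one factor. At a matrix $\mathbf x\otimes\mathbf y$ it consists of all $\dot{\mathbf x}\otimes\mathbf y+\mathbf x\otimes\dot{\mathbf y}$. We call $\mathbf x$ the *left factor* of this matrix.

**Definition 2.1.** A rank-one element $T$ of a linear space $L$ is *regular* if the tangent space at $T$ meets $L$ only in $\mathbb CT$.

**Definition 2.2.** A tensor $\mathcal A$ is *$b$-admissible* if it has an expression (1.1) with the following properties.

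- (a) The entries of $\mathcal A$ and of all factors are rational numbers of bit length at most $b$.
- (b) The vectors $\mathbf z_r$ are linearly independent.
- (c) The tensors $\mathbf u_r^{(1)}\otimes\cdots\otimes\mathbf u_r^{(d)}$ are linearly independent, and they are the only rank-one elements of their span $L$.
- (d) Each of them is regular in $L$.

By (b), $L$ is the span of the $K$ slices of $\mathcal A$. By (c), the rank is $R$ and the decomposition is unique over both $\mathbb R$ and $\mathbb C$. The projective dimension theorem shows that a space with finitely many rank-one elements has dimension at most $R^*$. So admissible tensors lie in the range of [12]. Condition (d) is the Jacobian condition verified there for generic tensors. An algorithm receives $\mathcal A$ and $b$, and must return (1.1).

Let $s_w$ be the infimum of those $\delta$ for which satisfiability of $w$-CNF formulas in $\nu$ variables has a randomized $O(2^{\delta\nu})$ algorithm. ETH asserts that $s_3>0$, and SETH asserts that $s_w\to1$. Define $\sigma_w$ in the same way for formulas promised to have at most one satisfying assignment. We use two known results.

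**Lemma 2.3.**

(i) [2] *We have $\lim\sigma_w=\lim s_w$. Moreover, $s_3>0$ implies $\sigma_3>0$.*

(ii) [8] *For every $w$ and $\eta>0$ there is a constant $C$ with the following property. In time $2^{\eta\nu}\nu^{O(1)}$, a $w$-CNF can be written as a disjunction of at most $2^{\eta\nu}$ $w$-CNFs in the same variables, each with at most $C\nu$ clauses.*

**Definition 2.4.** A *selection problem* consists of a partition of $\Omega=\{1,\dots,n\}$ into nonempty sets $\Omega_1,\dots,\Omega_k$, integer weights $\omega_a^{r,j}$ for $a\in\Omega$, $r\le\ell$, $j\le w$, and an integer $\tau$. All these integers have bit length at most $b_0$. A *solution* is a set $S$ with exactly one element in each $\Omega_i$ such that
$$F(S):=\sum_{r=1}^{\ell}\prod_{j=1}^{w}\Big(\sum_{a\in S}\omega_a^{r,j}\Big)=\tau .$$

The next lemma combines the usual splitting of variables into groups (see [13]) with the Chinese remainder packing of Williams [20] (see also [3]).

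**Lemma 2.5.** *Fix $w$ and $C$. Let $\Phi$ be a $w$-CNF with $\nu$ variables and at most $C\nu$ clauses, and let $k,g$ be positive integers.*

(i) *If $kg\ge\nu$, one can list $2^{o(\nu)}$ selection problems with $n\le k2^g$, $\ell=\lceil\log^2\nu\rceil$ and $b_0=O(\nu)$. Their solutions, taken together, correspond bijectively to the satisfying assignments of $\Phi$.*

(ii) *If $\Phi$ is a 3-CNF and $kg\ge(2C+1)\nu$, a single problem suffices, with one summand, one factor, $n\le k2^g$ and $b_0=O(\nu)$.*

*Each problem is constructed in time $n(\nu\log n)^{O(1)}$.*

*Proof.* (i) Split the variables into $k$ groups of size at most $g$, and let $\Omega_i$ list the assignments to the $i$th group. By repeating literals and clauses, arrange the clauses in a table with $\ell$ rows and $m=O(\nu/\ell)$ columns, each clause having exactly $w$ literals.

Let $p_1,\dots,p_m$ be the first $m$ primes above $\ell$. Their product $\Pi$ is $2^{O(\nu/\log\nu)}$. Choose $0\le e_i<\Pi$ congruent to $1$ modulo $p_i$ and to $0$ modulo the other primes. Let $\omega_a^{r,j}$ be the sum of those $e_i$ for which the partial assignment $a$ falsifies the $j$th literal of clause $(r,i)$.

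Modulo $p_i$, the number $F(S)$ counts the violated clauses in column $i$. This count is below $p_i$, so $S$ satisfies $\Phi$ exactly when $\Pi$ divides $F(S)$. Also $0\le F(S)\le\ell(m\Pi)^w=2^{o(\nu)}$. Take one problem for each multiple $\tau$ of $\Pi$ in this range.

(ii) Replace each clause by the equation $l_1+l_2+l_3-1-u-2u'=0$, where $l_1,l_2,l_3$ are its literals and $u,u'$ are new Boolean variables. Such $u,u'$ exist exactly when the clause holds, and they are then unique. Each left side lies in $[-4,2]$. Hence all of them vanish exactly when their sum with weights $1,8,8^2,\dots$ vanishes. Split the variables of this single linear equation into groups as before. ∎

## 3. The third-order tensor

### 3.1. Spaces with prescribed rank-one elements

Let $v\ge3$. Write $\mathbf e_0,\dots,\mathbf e_{v-1}$ and $\mathbf f_1,\mathbf f_2,\mathbf f_3$ for the standard bases of $\mathbb C^v$ and $\mathbb C^3$. Put $\mathbf p_j=(1,2^j,3^j)$ and $\mathbf a_i=(1,i,\dots,i^{v-1})$. Consider the $v+3$ matrices
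$$-\mathbf e_j\otimes\mathbf p_j\quad(0\le j<v),\qquad \mathbf a_i\otimes\mathbf f_i\quad(i=1,2,3). \tag{3.1}$$

**Lemma 3.1.** *The matrices (3.1) sum to zero, and up to scaling this is their only linear relation. They are the only rank-one elements of their span, and all are regular.*

*Proof.* Their combination with coefficients $\gamma_j$ and $\alpha_i$ has $(j,i)$ entry $i^j(\alpha_i-\gamma_j)$. This proves the first assertion. It also shows that a combination with only one nonzero column is a multiple of some $\mathbf a_i\otimes\mathbf f_i$.

Suppose a combination equals $\mathbf x\otimes\mathbf z\ne0$. If $\alpha$ is constant, row $j$ is a multiple of $\mathbf p_j$. These vectors are pairwise nonproportional, so only one row is nonzero.

If $\alpha$ is not constant, no row vanishes. Choose $\lambda\ne0$ with $\sum\lambda_i=\sum\lambda_i\alpha_i=0$. Then
$$\sum_{i=1}^3\lambda_iz_i\,i^{-j}=0\qquad(0\le j<v). \tag{3.2}$$
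By the Vandermonde determinant, $\lambda_iz_i=0$ for all $i$. At least two $\lambda_i$ are nonzero, so only one column is nonzero.

Next suppose a combination is tangent at $\mathbf e_{j_0}\otimes\mathbf p_{j_0}$. Its rows $j\ne j_0$ are then multiples of $\mathbf p_{j_0}$. If $\alpha$ is constant, these rows vanish and row $j_0$ is a multiple of $\mathbf p_{j_0}$, as required. Otherwise (3.2) holds with $\mathbf z=\mathbf p_{j_0}$ for $j\ne j_0$. It also holds for $j=j_0$, since $\sum\lambda_i=0$. This forces $\lambda=0$, a contradiction.

Finally, suppose a combination is tangent at $\mathbf a_{i_0}\otimes\mathbf f_{i_0}$. Its other two columns, with indices $i$ and $i'$, equal $c\,\mathbf a_{i_0}$ and $c'\mathbf a_{i_0}$. Hence
$$\alpha_i-\alpha_{i'}=c\,(i_0/i)^j-c'(i_0/i')^j\qquad(0\le j<v).$$
The numbers $1$, $i_0/i$, $i_0/i'$ are distinct, so $c=c'=0$. ∎

We now deform the relation in Lemma 3.1 so that its sum becomes a prescribed matrix. Let $L\subseteq\mathbb C^v\otimes W$ and $T_1,\dots,T_q\in L$. Let $\Gamma_1,\dots,\Gamma_q$ be invertible $v\times v$ matrices satisfying

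> (∗) the $q(v+3)$ vectors $\Gamma_h\mathbf e_j$, $\Gamma_h\mathbf a_i$ are pairwise nonproportional, and none is the left factor of a rank-one element of $L$.

Write $T_h=\sum_j\Gamma_h\mathbf e_j\otimes\mathbf w_{h,j}$. Enlarge $W$ by $q$ copies of $\mathbb C^3$, and mark vectors in the $h$th copy by a superscript. For each $h$, the matrices
$$\Gamma_h\mathbf e_j\otimes\big(\mathbf w_{h,j}-\mathbf p_j^{(h)}\big),\qquad \Gamma_h\mathbf a_i\otimes\mathbf f_i^{(h)} \tag{3.3}$$
sum to $T_h$. Let $L'$ be the span of $L$ and all the matrices (3.3).

**Lemma 3.2.** *We have $\dim L'=\dim L+q(v+2)$. The rank-one elements of $L'$ are those of $L$ and the matrices (3.3). The latter are regular, and regular elements of $L$ remain regular in $L'$.*

*Proof.* Let $\pi_h$ be the projection onto the three columns of copy $h$. It maps $L'$ onto the image under $\Gamma_h$ of the span of (3.1). By the first assertion of Lemma 3.1, the common kernel of the $\pi_h$ in $L'$ is $L$, and the dimension formula holds.

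Let $\mathbf x\otimes\mathbf y\in L'\setminus L$. Some projection $\pi_h$ is nonzero on it, so $\mathbf x$ is one of the left factors (3.3) for that $h$. By (∗), all other projections vanish. Subtracting a multiple of the corresponding matrix (3.3) leaves an element $\mathbf x\otimes\mathbf y'$ of $L$. This element is zero by (∗).

Let $\xi=\dot{\mathbf x}\otimes\mathbf y+\mathbf x\otimes\dot{\mathbf y}\in L'$ be tangent at a matrix (3.3). Applying $\pi_h$ and Lemma 3.1 gives $\dot{\mathbf x}\in\mathbb C\mathbf x$. So $\xi$ has the form $\mathbf x\otimes\mathbf y'$, and it is a multiple of $\mathbf x\otimes\mathbf y$ by the previous paragraph.

If instead $\mathbf x\otimes\mathbf y\in L$, then each $\pi_h\xi$ has the form $\mathbf x\otimes\mathbf z$, and it vanishes by (∗). Thus $\dot{\mathbf y}\in W$ and $\xi\in L$, which proves the last assertion. ∎

The next space is a form of the linear-product start system of [12]. Identify $\mathbb C^{k+1}$ with the polynomials of degree at most $k$ in $t$. For a finite set $\Sigma$ of at least $k$ positive integers, let $E(\Sigma)$ be the space of matrices with columns $T_a\in\mathbb C^{k+1}$, $a\in\Sigma$, such that
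$$T_a(a)=0\quad(a\in\Sigma),\qquad\sum_{a\in\Sigma}a^iT_a=0\quad(0\le i\le k-2). \tag{3.4}$$
Define linear functionals $\iota_a(T)=T_a'(a)$. For a $k$-subset $S\subseteq\Sigma$, put $x_S(t)=\prod_{a\in S}(t-a)$. Let $\mathbf y_S$ have entry $1/x_S'(a)$ at $a\in S$ and zero elsewhere.

**Lemma 3.3.** *The rank-one elements of $E(\Sigma)$ are the matrices $x_S\otimes\mathbf y_S$, and*
$$\iota_a(x_S\otimes\mathbf y_S)=1_S(a).$$
*If $\dot x\otimes\mathbf y_S+x_S\otimes\dot{\mathbf y}\in E(\Sigma)$, then $\dot x\in\mathbb Cx_S$. Moreover, $\dim E(\Sigma)\le k(|\Sigma|-k)+1$.*

*Proof.* Let $0\ne x\otimes\mathbf y\in E(\Sigma)$. The vector $\mathbf y$ satisfies $k-1$ Vandermonde equations, so its support $S$ has at least $k$ elements. All of them are roots of $x$. Hence $|S|=k$ and $x\in\mathbb Cx_S$.

On this support the Vandermonde equations have a one-dimensional solution space. It contains $\mathbf y_S$, because a divided difference at $k$ nodes annihilates polynomials of degree at most $k-2$. The formula for $\iota_a$ is immediate.

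For a tangent vector in $E(\Sigma)$, the first equations in (3.4) give $\dot x(a)=0$ for all $a\in S$, so $\dot x\in\mathbb Cx_S$. Finally, $E(\Sigma)$ lies in $\mathbb C^{k+1}\otimes W_0$ with $\dim W_0=|\Sigma|-k+1$, and it has finitely many rank-one elements. Its dimension is therefore at most $R^*$ for this format. ∎

### 3.2. Encoding a selection problem in a tensor

**Theorem 3.4.** *Consider a selection problem with $k\ge3$ and at most one solution. In polynomial time one can either conclude that it has no solution, or construct a rational $(k+1)\times J\times K$ tensor with*
$$J\le64\,\ell wn,\qquad K\le(k+1)J,$$
*and a polynomially bounded $b$, with the following properties.*

- *If there is a solution, the tensor is $b$-admissible with $R=K$, and the solution can be read from its decomposition.*
- *If there is no solution, the tensor has rank greater than $K$.*

*For fixed $k$, there is also a construction with these two properties that has $J=O(\ell wn)$, $b=\theta^{O(1)}$ and running time $n^2\theta^{O(1)}$, where $\theta=\ell wb_0\log n$.*

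*Proof.* **Step 1: a linear system.** We use *blocks* $\beta$ labelled $0$ and $(r,j)$ for $1\le r\le\ell$, $1\le j\le w$. The label $(r,0)$ means $0$. Introduce unknowns $\chi_a^\beta$ for $a\in\Omega$, put $\psi^\beta=\frac1k\sum_a\chi_a^\beta$, and impose
$$\sum_{a\in\Omega_i}\chi_a^0=\psi^0,\qquad \psi^{(r,j)}=\sum_{a\in\Omega}\omega_a^{r,j}\chi_a^{(r,j-1)},\qquad \sum_{r}\psi^{(r,w)}=\tau\psi^0 \tag{3.5}$$
for all $i,r,j$.

Suppose that $\chi_a^\beta=\eta_\beta1_S(a)$ for a $k$-subset $S$ of $\Omega$. Then $\psi^\beta=\eta_\beta$, and the middle equations express every $\eta_\beta$ as a multiple of $\eta_0$. A nonzero $\eta$ satisfying (3.5) therefore exists exactly when $S$ is a solution. It is then unique up to scaling, and $\eta_0\ne0$.

**Step 2: from a space to a tensor.** In Steps 3 and 4 we construct a rational space $L$, a functional $\psi$ on it, and an explicit list $\mathcal D$ of independent rank-one elements of $\ker\psi$. They have two properties.

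- The rank-one elements of $L$ are the members of $\mathcal D$ and, if a solution $S$ exists, one more element $T_S$, with $\psi(T_S)=1$.
- All these elements are regular, and their left factors are polynomials of degree $k$ with positive roots.

If $\psi=0$ on $L$, there is no solution. Otherwise choose $T_0$ with $\psi(T_0)=1$, and extend $\mathcal D$ by $T_1,\dots,T_q$ to a basis of $\ker\psi$.

Put $v=k+1$. Let $\Gamma_h$ have columns $(1,u,\dots,u^{v-1})$ for $u=hv,\dots,hv+v-1$. For the vectors $\Gamma_h\mathbf e_j$ and $\Gamma_h\mathbf a_i$, the ratio of the second coordinate to the first lies in $[hv,(h+1)v)$. For the coefficient vector of a polynomial with positive roots, this ratio is negative. Since each $\Gamma_h$ is invertible, (∗) follows.

Take as slices the members of $\mathcal D$, the matrices (3.3), and $T_0$. They span $L'$, and by the dimension formula of Lemma 3.2 they form a basis. If $S$ exists, replacing $T_0$ by $T_S$ gives another basis. By Lemma 3.2 this basis consists of all rank-one elements of $L'$, and they are regular. So conditions (b)–(d) of Definition 2.2 hold with $R=K$. If $S$ does not exist, $L'$ has only $K-1$ rank-one elements, so the rank exceeds $K$.

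This step adds $3q$ columns and no rows.

**Step 3: fixed $k$.** Place one copy of $E(\Omega)$ for each block side by side. Let $L$ be the subspace defined by (3.5), where $\chi_a^\beta$ is $\iota_a$ applied to block $\beta$. Take $\psi=\psi^0$ and $\mathcal D=\emptyset$.

By Lemma 3.3, a rank-one element of $L$ has blocks $\eta_\beta\,x_S\otimes\mathbf y_S$ for a single set $S$. By Step 1, these elements correspond to the solutions, and $S$ is the set of nonzero columns in block $0$. A tangent vector in $L$ has $\dot x\in\mathbb Cx_S$, so it has the form $x_S\otimes\mathbf y'$. Only one rank-one element has this left factor, which proves regularity.

Here $q\le\dim L=O(\ell wn)$, so $J=O(\ell wn)$. To compute the basis, write each column as $T_a=(t-a)\widetilde T_a$. There remain $O(\ell w)$ linear equations in $O(\ell wn)$ unknowns. Reduced row echelon form gives $T_0,\dots,T_q$, with entries that are ratios of minors of order $O(\ell w)$. The coordinates of $T_0-T_S$ in this basis are its values at the free unknowns. Hence all slices and all three factors have bit length $\theta^{O(1)}$, and the tensor is written in time $n^2\theta^{O(1)}$.

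**Step 4: arbitrary $k$.** In Step 3 the number $q$ has order $k\ell wn$, which is too large when $k$ grows. We reduce it by planting known rank-one elements.

Give every block $\beta$ a twin $\bar\beta$, so that there are $2(\ell w+1)$ blocks. Using the next unused positive integers, choose:

- a copy $\Omega'=\{a':a\in\Omega\}$ of $\Omega$;
- a set $\Delta$ of $k-2$ nodes;
- for each block $\beta$, twins included, its own set $\Theta_\beta$ of two nodes.

Let block $\beta$ range over $E(\Sigma_\beta)$, where $\Sigma_\beta=\Omega\cup\Omega'\cup\Delta\cup\Theta_\beta$. Put $\chi_a^\beta=\iota_a^\beta-\iota_{a'}^\beta$ and $\psi=\psi^0$. Define $L$ by (3.5) on the original blocks, together with the following equations for all blocks:
$$\chi_a^\beta=\chi_a^{\bar\beta},\qquad \sum_{c\in\Omega'}\iota_c^\beta=\sum_{c\in\Theta_\beta}\iota_c^\beta,\qquad \sum_{c\in\Delta}\iota_c^\beta=(k-3)\sum_{c\in\Theta_\beta}\iota_c^\beta . \tag{3.6}$$

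Consider a rank-one element of $L$ whose block $\beta$ is nonzero. Its left factor is $x_S$ for some $S\subseteq\Sigma_\beta$. Put $s=|S\cap\Theta_\beta|$. By (3.6), $|S\cap\Omega'|=s$ and $|S\cap\Delta|=(k-3)s$. Thus $(k-1)s\le k$, and so $s\le1$.

If $s=0$, then $S\subseteq\Omega$, and Step 1 applies as before.

If $s=1$, every other block vanishes, because its node set does not contain $S$. In particular the twin vanishes, so $\chi^\beta=0$. Hence
$$S=(\Delta\setminus\{i\})\cup\{a,a',p\},\qquad i\in\Delta,\quad a\in\Omega,\quad p\in\Theta_\beta. \tag{3.7}$$
Conversely, each set (3.7) gives a rank-one element of $\ker\psi$ supported in block $\beta$. Let $\mathcal D$ list these elements. Regularity of all rank-one elements follows as in Step 3.

To see that $\mathcal D$ is independent, consider a vanishing linear combination and fix $\beta,a,i$. Evaluate columns $a$ and $a'$ of block $\beta$ at $t=i$. Only the two elements with these $\beta,a,i$ contribute. If their coefficients are $c_p$, removing nonzero common factors gives
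$$\sum_{p\in\Theta_\beta}\frac{c_p(i-p)}{a-p}=\sum_{p\in\Theta_\beta}\frac{c_p(i-p)}{a'-p}=0 .$$
The Cauchy determinant is nonzero, so both coefficients vanish.

Each block has $2n+k$ columns and dimension at most $2kn+1$. It contains $2(k-2)n$ members of $\mathcal D$. So it contributes at most $4n+1$ to $q$, and
$$J\le2(\ell w+1)\big(2n+k+3(4n+1)\big)\le64\,\ell wn .$$
Gaussian elimination gives polynomial bounds on the running time and on all bit lengths. ∎

### 3.3. Lower bounds for computing the CP decomposition

A *growth law* is an integer function $I=I(J)$, defined for large $J$ and computable in time $J^{O(1)}$, such that $4\le I\le J$ and $I(J+1)-I(J)\in\{0,1\}$. Examples are constants and $\lfloor J^\alpha\rfloor$ for $0<\alpha\le1$.

Put $\rho=\log(J/I)$. The inequality $\binom mk\le(em/k)^k$ gives
$$\log M\le(I-1)(\rho+3). \tag{3.8}$$
Padding the first two modes with zeros preserves rank and admissibility. It therefore suffices to construct tensors that fit inside the prescribed format.

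**Theorem 3.5.** *Assume SETH, and let $I(J)$ be a growth law with*
$$\frac{\log(J/I)}{\log\log I}\longrightarrow\infty . \tag{3.9}$$
*Let $\varepsilon,c>0$. No randomized algorithm decomposes all $b$-admissible $I(J)\times J\times K$ tensors with $K=R$ in time $O(M^{1-\varepsilon}b^c)$.*

*Proof.* Suppose such an algorithm exists. We may assume $\varepsilon\le1/3$. Choose $\eta>0$, depending only on $\varepsilon$, so that
$$\eta+\frac{1-\varepsilon}{1-\eta}<1-\frac\varepsilon2 .$$
Fix $w$, and consider a $w$-CNF with $\nu$ variables and at most one satisfying assignment.

Put $k=I-1$ and $g=\lfloor(1-\eta)\rho\rfloor$, and take the least $J$ with $kg\ge\nu$. By (3.9), $\rho\to\infty$. Also $k$ is either eventually constant or tends to infinity. So passing from $J-1$ to $J$ changes $kg$ by a factor $1+o(1)$. Hence $kg=(1+o(1))\nu$, and (3.8) gives
$$\log M\le\frac{(1+o(1))\,\nu}{1-\eta}.$$

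Lemmas 2.3(ii) and 2.5(i) produce $2^{\eta\nu+o(\nu)}$ selection problems. Each has at most one solution, and some problem has one exactly when the formula is satisfiable. Theorem 3.4 turns each into a tensor with first dimension $I$ and second dimension
$$O(k2^g\log^2\nu)=O\big(J\,2^{-\eta\rho}\log^2(I\rho)\big).$$
By (3.9), this is at most $J$ for large $\nu$.

If $k$ is eventually constant, use the construction for fixed $k$. It has $b=\nu^{O(1)}$ and takes time $2^{2\nu/k+o(\nu)}\le2^{2\nu/3+o(\nu)}$. If $k\to\infty$, then $J=I2^\rho=2^{o(\nu)}$. In that case the general construction has both $b$ and running time $2^{o(\nu)}$.

Run the supposed algorithm on each tensor, stopping it at its time bound. Accept only if an output yields a satisfying assignment. This decides the formula with one-sided error in time $O(2^{(1-\varepsilon/2)\nu})$. Hence $\sigma_w\le1-\varepsilon/2$ for all $w$, which contradicts SETH by Lemma 2.3(i). ∎

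**Theorem 3.6.** *Assume ETH. There is $c_0>0$ such that, for every unbounded growth law and every $c$, no randomized algorithm decomposes all $b$-admissible $I(J)\times J\times K$ tensors with $K=R$ in time $O(M^{c_0}b^c)$.*

*Proof.* By Lemma 2.3(i), $\sigma_3>0$. Sparsify a 3-CNF having at most one satisfying assignment with $\eta=\sigma_3/3$, and let $C$ be the resulting constant. Put
$$k=\lfloor I/128\rfloor,\qquad g=\lfloor\log(J/64k)\rfloor\ge\max(1,\rho).$$
Take the least $J$ with $k\ge3$ and $kg\ge(2C+1)\nu$. Then $kg=O(\nu)$. By (3.8), $\log M\le C'\nu$ for large $\nu$, where $C'$ does not depend on the growth law. Since $k\to\infty$, we also have $J=2^{o(\nu)}$.

Lemma 2.5(ii) and Theorem 3.4 give tensors with $k+1\le I$ rows and at most $64k2^g\le J$ columns. Arguing as before, we decide the formula in time $2^{(\eta+c_0C'+o(1))\nu}$. This is impossible for $c_0=\sigma_3/(3C')$. ∎

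**Remark 3.7.** By Theorem 3.4, both bounds also hold for deciding whether a tensor with $K\le IJ$ and entries of bit length $b$ has rank $K$, over $\mathbb R$ or $\mathbb C$. One repeats each call $O(\nu)$ times to reduce the error. So under SETH, tensor rank with a fixed number $I\ge4$ of slices cannot be computed in time $J^{I-1-\varepsilon}b^{O(1)}$, although the input has only $O(J^2)$ entries.

## 4. Tensors of higher order

**Theorem 4.1.** *Assume SETH. Fix $I_1,\dots,I_{d-1}\ge2$ with $k=\sum_{m<d}(I_m-1)\ge3$, and let $\varepsilon,c>0$. No randomized algorithm decomposes all $b$-admissible $I_1\times\cdots\times I_{d-1}\times J\times K$ tensors with $K=R$ in time $O(M^{1-\varepsilon}b^c)$. Here $M=\Theta(J^k)$.*

*Proof.* We adapt Steps 1–3 of Theorem 3.4. Put $v=I_1\cdots I_{d-1}$. Identify $\mathbb C^v$ with the polynomials in $t_1,\dots,t_{d-1}$ of degree less than $I_m$ in $t_m$. Give the monomial $\prod t_m^{j_m}$ the index $j_1+I_1j_2+I_1I_2j_3+\cdots$. Then every $\mathbf e_j$ and every $\mathbf a_i$ is a product of univariate polynomials.

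Assign $I_m-1$ of the sets $\Omega_i$ to mode $m$, and let $m(a)$ be the mode of the node $a$. Replace the first condition in (3.4) by the condition that $t_{m(a)}-a$ divides $T_a$. Put
$$x_S=\prod_{a\in S}(t_{m(a)}-a),\qquad \iota_a(T)=\frac{d}{dt}T_a(t,\dots,t)\Big|_{t=a},$$
and keep $\mathbf y_S$ unchanged.

If $x\otimes\mathbf y$ is a rank-one matrix in this space, the support $S$ of $\mathbf y$ has at least $k$ elements, and $x_S$ divides $x$. The degree bounds force $S$ to have exactly $I_m-1$ nodes of each mode $m$, and force $x\in\mathbb Cx_S$. Every set with one element in each $\Omega_i$ is of this kind. The same divisibility argument proves the tangent assertion of Lemma 3.3, and again $\iota_a(x_S\otimes\mathbf y_S)=1_S(a)$.

In Step 2, let $\Gamma_h$ act on the first mode only, by the $I_1\times I_1$ Vandermonde matrix with nodes $hI_1,\dots,hI_1+I_1-1$. The ratio argument in that mode proves (∗).

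Steps 2 and 3 now apply with the same size and time bounds. Every rank-one matrix of $L'$ has a left factor that is a product, so it is a rank-one tensor. Regularity as a matrix implies regularity as a tensor. The resulting tensor is therefore admissible when the selection problem has a solution.

With $g=\lceil\nu/k\rceil$ we obtain $J\le2^{\nu/k+o(\nu)}$ and $M\le2^{\nu+o(\nu)}$. The proof ends as for Theorem 3.5. ∎

## 5. Computing the CP decomposition by homotopy method

The number of paths is not itself a bound on running time, since a path may need many steps. We bound the total number of steps by charging short steps to branch points. This idea appears for univariate polynomials in the work of Kim, Martens and Sutherland [10]. High-order predictors guided by the nearest singularity are used in [18].

In this section put $N=\prod_mI_m$, $n_m=I_m-1$ and $n=\sum_mn_m$. A *system* consists of $n$ polynomials in $\mathbf z=(\mathbf z_1,\dots,\mathbf z_d)$, of degree at most one in each group $\mathbf z_m\in\mathbb C^{n_m}$. By the multihomogeneous Bézout theorem [16], it has at most $M$ isolated zeros.

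Let $P$ be a system with integer coefficients bounded by $2^b$. A *target* is a zero $\zeta$ of $P$ with $\|\zeta\|\le 2^b$ and $\|DP(\zeta)^{-1}\|\le2^b$. "Polynomial" means polynomial in $N$ and $b$. A number is *moderate* if it is at most $2^{\mathrm{poly}(N,b)}$.

We use the following standard form of the inverse function theorem.

> **(N)** Let $\zeta$ be a zero of a system $F$, and suppose that $\|F\|$, $\|\zeta\|$ and $\|DF(\zeta)^{-1}\|$ are moderate. Then there is a moderate $\Lambda>2$, depending only on these bounds, with the following properties on the ball $\|\mathbf z-\zeta\|\le1/\Lambda$. First, $\|\mathbf z-\zeta\|\le\Lambda\|F(\mathbf z)\|$. Second, every system $\widetilde F$ with $\|\widetilde F-F\|\le\Lambda^{-2}$ has exactly one zero in the ball. This zero depends holomorphically on $\widetilde F$ and lies within $\Lambda\|\widetilde F-F\|$ of $\zeta$. Newton's method converges quadratically to it from every point of the ball.

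As in [14], take the linear-product start system
$$Q_i(\mathbf z)=\prod_{m=1}^d\Big(i^{n_m}+\sum_{j<n_m}z_{m,j}\,i^j\Big),\qquad i=1,\dots,n .$$
Its $M$ zeros correspond to the ordered partitions of $\{1,\dots,n\}$ into parts of sizes $n_m$. They are nonsingular integer points of moderate size, so (N) applies to them.

Our homotopy is
$$H(\mathbf z,s)=P(\mathbf z)+sG(\mathbf z)+s^2Q(\mathbf z).$$
The real and imaginary parts of the coefficients of $G$ are independent and uniform in $2^{-B}\mathbb Z\cap[0,1)$. The polynomial $B$ will be chosen last.

By (N), there is a polynomial $\lambda$ with two properties, valid for every $G$. At $s=2^\lambda$, Newton's method finds $M$ distinct zeros from those of $Q$. At $s=2^{-\lambda}$, an isolated zero lies within $2^{-b-1}$ of each target.

**Lemma 5.1.** *Let $Y$ be a fixed union of a moderate number of segments and circles in the annulus $2^{-\lambda-1}\le|s|\le2^{\lambda+1}$. There is a moderate $\mu$ such that, if $2^B\ge\mu$, the following holds with probability at least $0.99$. For all $s\in Y$, every zero of $H(\cdot,s)$ satisfies $\|\mathbf z\|\le\mu$ and $\|(D_{\mathbf z}H)^{-1}\|\le\mu$.*

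*Proof.* Below, $\kappa$ denotes moderate numbers independent of $B$ and of the small parameter $r\ge2^{-B}$.

Suppose a zero has a coordinate of modulus greater than $1/r$. Homogenize, and scale each group so that a coordinate of largest modulus equals $1$. Some homogenizing coordinate then has modulus less than $r$. All such points, together with $s\in Y$, have an $r$-net of size $\kappa r^{-(2n-1)}$.

At a net point near a zero we have $\|H\|\le\kappa r$. One monomial equals $1$ at that point. Using its $n$ coefficients in $G$, we see that this event has probability at most $\kappa r^{2n}$. The union bound is $\kappa r$. So with probability at least $0.995$, all zeros have a moderate bound. Fix this bound.

Now take a new $r$. If $\|(D_{\mathbf z}H)^{-1}\|>1/r$ at a bounded zero, or the inverse does not exist, then $\|\mathbf v^\top D_{\mathbf z}H\|\le\sqrt n\,r$ for some $\mathbf v$ with $v_i=1=\|\mathbf v\|_\infty$ for some $i$. The triples $(\mathbf z,\mathbf v,s)$ have an $r$-net of size $\kappa r^{-(4n-1)}$.

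At a net point, the event that both $\|\mathbf v^\top D_{\mathbf z}H\|$ and $\|H\|$ are at most $\kappa r$ has probability at most $\kappa r^{4n}$. To see this, use first the $n$ linear coefficients of $G_i$, and then the $n$ constant terms of $G$. The union bound is again $\kappa r$. ∎

Apply Lemma 5.1 to $[2^{-\lambda},2^\lambda]$. When its conclusion holds, the $M$ zeros continue along $M$ disjoint paths over this segment. By Bézout's bound, their endpoints include all isolated zeros at $s=2^{-\lambda}$.

Cut each interval $[2^j,2^{j+1}]$, $-\lambda\le j<\lambda$, into four equal intervals of *depth* zero. Obtain intervals of greater depth by bisection. To an interval $[\tau-h,\tau]$ attach the closed disc $|s-\tau|\le2h$. These discs lie in the annulus of Lemma 5.1, and each point lies in $O(1)$ discs of a given depth. A pair consisting of a path and an interval is *bad* if the path does not extend holomorphically to a neighbourhood of the disc.

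**Lemma 5.2.** *Let $B$ be a sufficiently large polynomial. Outside a further event of probability $0.01$, there are $O(n^2NM)$ bad pairs at each depth.*

*Proof.* Let $X\subset\prod_m\mathbb P^{n_m}\times\mathbb C^*$ be the zero set of the homogenized $H$. In each of the $N$ standard charts, $H=0$ can be written as $\Psi(\mathbf z,s)=\mathbf g$. Here $\mathbf g$ is the vector of constant terms of $G$ in that chart, and $\Psi$ does not depend on $\mathbf g$.

The graph of $\Psi$ over its critical set is defined by equations of polynomial degree in the $2n+2$ variables $\mathbf z,s,1/s,\mathbf g$. By Sard's theorem and Bézout's inequality [7], the critical values lie in a hypersurface of moderate degree. By the Schwartz–Zippel lemma, with probability at least $0.99$ the vector $\mathbf g$ is a regular value in every chart. Then $X$ is a smooth curve, and $s:X\to\mathbb C^*$ is proper. Keep only the components that contain paths.

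The signed maximal minors of $D_{(\mathbf z,s)}H$ form a nonvanishing tangent field. Hence $\det D_{\mathbf z}H$ vanishes to order $e-1$ at a point of ramification index $e$. Multiply this determinant by the $d$ homogenizing coordinates. The product has degree at most $n+1$ in each group and at most $2(n+1)$ in $s$, and it vanishes identically on no retained component.

By the multihomogeneous Bézout theorem, this product has at most $2(n+1)^2M$ zeros on these components in each chart, counted with multiplicity. So the total ramification, plus the number of points at infinity, is at most $2(n+1)^2NM$.

Now take the disc of an interval, and enlarge it slightly to an open disc over which no further such zeros lie. A component of its preimage that has degree $e$ contains at most $e$ of the paths. If $e\ge2$, the Riemann–Hurwitz formula gives it total ramification at least $e-1\ge e/2$. If $e=1$, its path is bad only when the component contains a point at infinity.

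Thus the number of bad paths is at most twice the number of zeros over the disc. Summing over the discs of one depth proves the lemma. ∎

**Algorithm 1.**

*Input:* the system $P$ and the bound $b$. *Output:* $M$ points.

1. Draw $G$, and approximate the $M$ zeros at $s=2^\lambda$.
2. For each path $\mathbf z(s)$, process the intervals of depth zero from right to left by steps 3–5.
3. On $[\tau-h,\tau]$, refine $\mathbf z(\tau)$ by Newton's method. Compute the Taylor polynomial $\tilde{\mathbf z}(u)$ of $\mathbf z(\tau-hu)$ of degree $p$, with each coefficient accurate to $2^{-p}$.
4. Form the polynomial $H(\tilde{\mathbf z}(u),\tau-hu)$. If the absolute values of the real and imaginary parts of its coefficients sum to at most $1/(2\Lambda^2)$, accept the step and continue from $\tilde{\mathbf z}(1)$.
5. Otherwise bisect the interval and process its halves from right to left.
6. Refine the endpoints to accuracy $2^{-b-1}$.

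**Theorem 5.3.** *For suitable polynomials $p,B$ and a moderate $\Lambda$, the following holds with probability at least $0.97$. Algorithm 1 stops after $M\,\mathrm{poly}(N,b)$ bit operations, and every target is within $2^{-b}$ of an output point.*

*Proof.* Lemma 5.1 on the real segment gives one $\Lambda$ for which (N) holds at all points of all paths. By the holomorphic dependence in (N), there is a polynomial depth $\delta$ at which no pair is bad.

Apply Lemma 5.1 again, this time to the boundary circles of all discs of depth at most $\delta$, and call the bound $\mu$. Choose $B$ large enough for both applications and for Lemma 5.2. All three conclusions hold with probability at least $0.97$.

*Accepted steps are correct.* The error $\|\tilde{\mathbf z}(u)-\mathbf z(\tau-hu)\|$ is below $1/\Lambda$ at $u=0$. By (N) and step 4, whenever it is at most $1/\Lambda$ it is at most $1/(2\Lambda)$. By continuity it stays at most $1/(2\Lambda)$ on $[0,1]$.

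*Only bad pairs are rejected.* If the path extends to the disc, the maximum principle bounds it by $\mu$ there. Its $j$th Taylor coefficient in $u$ then has norm at most $\mu2^{-j}$. So the error on $|u|\le1$ is at most $(\mu+p+1)2^{-p}$. By Cauchy's estimate, each coefficient in step 4 is at most a moderate multiple of this. The step is therefore accepted if $p$ is a sufficiently large polynomial.

*Each attempt has polynomial cost.* The $j$th Taylor coefficient is obtained from the earlier ones by multiplying truncated series and solving a linear system with matrix $D_{\mathbf z}H$. By (N) and Cauchy's estimate, its norm is at most $\kappa^{j+1}$ for a moderate $\kappa$. Each of the $p$ stages therefore amplifies errors by a moderate factor, and polynomial working precision suffices.

There are $8\lambda M$ attempts at depth zero, and each rejection creates two more. By Lemma 5.2, the total number of attempts is $O(\lambda M+\delta n^2NM)$. ∎

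**Theorem 5.4.** *A randomized algorithm decomposes every $b$-admissible tensor of format $I_1\times\cdots\times I_d\times K$ in $M\,\mathrm{poly}(NK,b)$ bit operations.*

*Proof.* Compute an integer basis of the linear forms that vanish on the slice space $L$. As in [12], normalize each factor by an equation $\mathbf c_m^\top\mathbf u^{(m)}=1$. Choose the entries of $\mathbf c_m$ uniformly from $\{1,\dots,20dN\}$. With probability at least $0.95$, all $R\le N$ rank-one elements of $L$ lie in this chart.

By regularity, the differentials of the forms have rank $n$ at each of these points. Take $n$ combinations of the forms, with coefficients uniform in $\{1,\dots,20nN\}$. With probability at least $0.95$, the resulting system $P$ is nonsingular at all $R$ points.

The points are rational and have polynomial bit length. After clearing denominators in $P$, they are therefore targets for a polynomially larger value of $b$. Run Algorithm 1 with this value, stopping it at its time bound. Recover rational candidates by continued fractions, and keep those whose rank-one tensors lie exactly in $L$.

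With probability at least $0.87$, this gives all $R$ rank-one elements. A linear system then determines the vectors $\mathbf z_r$. ∎

**Remark 5.5.** For an unbounded growth law and $K=R$, we have $NK\le J^4=M^{o(1)}$. If (3.9) also holds, Theorems 3.5 and 5.4 show that under SETH the optimal exponent of $M$ is exactly $1$. For fixed $I\ge4$, they determine the exponent of $J$ up to an additive constant independent of $I$. When (3.9) fails, for instance when $I=J$, we obtain only an exponent between $c_0$ and $1$, under ETH. Whether $(4-\varepsilon)^J$ operations suffice for $J\times J\times K$ tensors remains open.
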